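\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\attr}{\mathit{Attr}_P}

\begin{document}

\title{The Classical Algorithm for Markov Decision Processes with B\"uchi Objectives Takes Linear Expected Time on Random Graphs with Arbitrary Out-degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze the classical algorithm for almost-sure winning in Markov decision processes (MDPs) with B\"uchi objectives on random graphs with $n$ vertices. The out-degrees, the probabilistic vertices and the B\"uchi vertices are fixed in advance, and the vertices choose their successor sets uniformly and independently. For out-degrees between two and a constant, Chatterjee, Joglekar and Shah proved that the expected running time is linear and the expected number of iterations is $O(\log n)$. We strengthen this in three ways. First, for \emph{every} sequence of out-degrees the expected running time is linear in the number of edges, and the expected number of iterations is $O(\log n/\log\log n)$. Second, some out-degree sequences attain the latter bound. Third, if all out-degrees are at least two, the expected number of iterations is bounded by an absolute constant, and by $2+O(1/n)$ if the out-degrees are also bounded. As a consequence, the expected running time in the directed Erd\H{o}s--R\'enyi model (with a self-loop added at each dead end) is linear for every edge probability.
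\end{abstract}

\section{Introduction}

This paper studies the classical algorithm for MDPs with B\"uchi objectives on random graphs when nothing is assumed about the out-degrees. We recall the problem and the known bounds, and then describe our results and the idea behind them.

\smallskip\noindent{\bf Markov decision processes.}
An MDP is a directed graph in which a controller selects the next edge at some vertices and chance selects it at the others. MDPs are a basic model in probabilistic verification~\cite{BK08}. A B\"uchi objective asks that a given set of vertices be visited infinitely often, and so expresses liveness.

\smallskip\noindent{\bf Qualitative analysis.}
The qualitative problem is to find the vertices from which the controller can meet the objective with probability~1. The classical algorithm~\cite{CY95,dA97} repeatedly discards the vertices that cannot reach a B\"uchi vertex, together with their random attractor. With $n$ vertices and $m$ edges, its worst case is $\Theta(n)$ iterations and $\Theta(nm)$ time.

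\smallskip\noindent{\bf Previous results.}
Other algorithms have better worst case bounds. Time $O(\min\{m^{3/2},n^2\})$ is achieved in~\cite{CJH03,CH14}. Randomized time $m\cdot(\log n)^{O(1)}$ follows from~\cite{CDHS19}, which uses a data structure for strongly connected components under edge deletions. A deterministic structure with total time $m^{1+o(1)}$ is given in~\cite{BCK24}.

The closest work to ours, and the only average case analysis of the classical algorithm that we know of, is by Chatterjee, Joglekar and Shah~\cite{CJS15}. Their main theorem concerns random graphs with fixed out-degrees bounded by a constant, and its proof uses that all out-degrees are at least two. It gives $O(\log n)$ iterations and $O(n)$ time in expectation. For Erd\H{o}s--R\'enyi graphs with edge probability $p\ge c\log n/n$, $c>2$, they obtain $O(1)$ iterations and linear time. When all out-degrees equal a constant $k\ge2$, the graph itself is well understood: with high probability all vertices reach one giant component~\cite{Gru73}, and few cycles lie outside it~\cite{CD17}.

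\smallskip\noindent{\bf Our contribution.}
As in~\cite{CJS15}, the probabilistic vertices and the B\"uchi vertices are arbitrary but fixed before the edges are drawn, and the successor sets are uniform and independent.
\begin{enumerate}
\item \emph{MDPs with arbitrary out-degrees.}
For all out-degrees between $1$ and $n$, the expected running time is $O(m)$ and the expected number of iterations is $O(\log n/\log\log n)$, with absolute constants (Theorem~\ref{thm:main}). This holds even if the successors of the vertices of out-degree one are fixed in advance by an adversary.

\item \emph{A matching lower bound.}
For suitable out-degrees and B\"uchi vertices, and with all edges random, the algorithm performs $\Omega(\log n/\log\log n)$ iterations with probability $1-o(1)$ (Theorem~\ref{thm:lower}).

\item \emph{MDPs with out-degree at least two.}
If all out-degrees lie between $2$ and $\Delta\le n$, the expected number of iterations is at most $2+O(\Delta/n)$ (Theorem~\ref{thm:two}). In the setting of~\cite{CJS15} this replaces $O(\log n)$ by $2+O(1/n)$.

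\item \emph{MDPs in the Erd\H{o}s--R\'enyi model.}
With self-loops added at dead ends, the expected running time is linear for every $p\in[0,1]$. The expected number of iterations is constant for $p\ge(\log n+2\log\log n)/n$ (Theorem~\ref{thm:er}).
\end{enumerate}

\noindent{\em Implications of our results.}
On every distribution in this family, the expected cost of the classical algorithm is within a constant factor of the cost of reading the input. The largest expected number of iterations over the family is $\Theta(\log n/\log\log n)$. The bounds cover systems in which most transitions are deterministic, and sparse Erd\H{o}s--R\'enyi graphs at their phase transition.

\smallskip\noindent{\em Technical contributions.}
The analysis in~\cite{CJS15} shows that, with high probability, either all vertices or only $O(\log n)$ of them reach the B\"uchi set. Our third result sharpens this dichotomy by a standard exploration argument in the style of Karp~\cite{Karp90}. With vertices of out-degree one the dichotomy fails. Later iterations then matter, and their graphs are conditioned on the whole earlier run.

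We handle this conditioning by comparing two events. Given the history, an iteration that makes little progress is at most a constant factor more likely than termination. The proof redirects edges so that the algorithm stops while its history stays the same. It combines Cayley's formula, used in the spirit of Joyal~\cite{Joy81}, with the nesting of dominators. Repairing sink components in order to compare with root-connected graphs also appears in the analysis of cluster popping~\cite{GP14,GJ19,GH20}, for a different distribution and with a different repair.

\section{Definitions}

\noindent{\bf MDPs and objectives.}
An MDP has a finite directed graph $G=(V,E)$ whose vertices are partitioned into player-1 vertices $V_1$ and probabilistic vertices $V_P$. The successor set $E(v)$ of each vertex is nonempty. At $v\in V_1$ player~1 selects a successor, and at $v\in V_P$ a successor is drawn from a distribution with support $E(v)$. Given $B\subseteq V$, a vertex is \emph{almost-sure winning} if player~1 can ensure from it that $B$ is visited infinitely often with probability~1. The transition probabilities play no further role. Paths may repeat vertices and may have length zero, a self-loop is a cycle, and $\log$ is the natural logarithm.

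\smallskip\noindent{\bf Random attractor.}
The set $\attr(U)$ is obtained from $U$ by repeatedly adding a probabilistic vertex with some successor in the current set, or a player-1 vertex with all successors in it.

\smallskip\noindent{\bf Classical algorithm.}
Let $V^1=V$, and let $G^i$ be the subgraph induced by $V^i$. Iteration $i$ computes the set $Z^i$ of vertices that reach $B$ in $G^i$, and puts $U^i=V^i\setminus Z^i$. If $U^i=\emptyset$, it outputs $V^i$ and stops. Otherwise $V^{i+1}=V^i\setminus\attr(U^i)$, with the attractor taken in $G^i$.

We write $I$ for the number of iterations, including the last one even when $V^I=\emptyset$. Let $n_i$ and $m_i$ be the numbers of vertices and edges of $G^i$. The $n_i$ strictly decrease, and $V^{i+1}\subseteq Z^i$. With doubly linked adjacency lists the running time is $O(\sum_{i\le I}(n_i+m_i))$. Induction on $i$ and the definition of the attractor give
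\begin{equation}\label{eq:sub}
E(v)\cap V^i\ne\emptyset\quad\text{for } v\in V^i,
\qquad\qquad
E(v)\subseteq V^i\quad\text{for } v\in V^i\cap V_P.
\end{equation}

\noindent{\bf Random MDPs.}
A \emph{profile} consists of a set $V$ of $n$ vertices, a partition $(V_1,V_P)$, a set $B\subseteq V$, and out-degrees $d_v\in\{1,\dots,n\}$. It may also prescribe the successors of some vertices with $d_v=1$, which we call \emph{pinned}. Every other vertex independently chooses $E(v)$ uniformly among the $d_v$-subsets of $V$. Thus all graphs compatible with the profile are equally likely, and they have $m=\sum_v d_v\ge n$ edges. No constant in the asymptotic notation depends on the profile.

\section{Average Case Analysis for MDPs with Arbitrary Out-degrees}

In this section the profile is arbitrary. For a real $L>1$, call iteration $i$ \emph{$L$-slow} if
\[
2\le i<I\qquad\text{and}\qquad |Z^i|\ge\max\{2,\;n_{i-1}/L\}.
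\]
Our goal is to show that the expected number of $L$-slow iterations is at most $L^2$. We first prove a counting inequality, then apply it to one iteration, and finally sum over the run.

\subsection{Counting configurations}

\noindent{\em Notation.}
Let $W$ and $A$ be disjoint finite sets, let $B_0\subseteq W$, and let $z\ge2$ be an integer. In the application, $W$ is the current vertex set and $A$ is the set just removed. Each $v\in W$ has a family of \emph{allowed} sets, of one of two kinds:
\begin{itemize}
\item for an \emph{inner} vertex, an arbitrary family of subsets of $W$;
\item for a \emph{free} vertex, all subsets of $W\cup A$ that meet $W$ and have a given size (depending on $v$).
\end{itemize}
A \emph{configuration} $C$ assigns an allowed successor set $C(v)$ to every $v\in W$. Elements of $A$ have no successors. Let $Z(C)\subseteq W$ be the set of vertices that reach $B_0$, and put
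\[
U(C)=W\setminus Z(C),\qquad D(C)=\{v\in U(C): C(v)\cap A\ne\emptyset\}.
\]
No edge leads from $U(C)$ to $Z(C)$, and every path to $B_0$ lies in $Z(C)$.

We call $C$ \emph{final} if $Z(C)=W$. We call it \emph{defective} if $z\le|Z(C)|<|W|$ and every vertex of $U(C)$ reaches $D(C)$. A \emph{hub} of a defective configuration is a vertex of $D(C)$ that is reachable from every vertex of $U(C)$. Let $\mathcal F$ and $\mathcal D$ be the sets of final and of defective configurations. Let $\mathcal H$ be the set of pairs $(C,\rho)$ such that $C\in\mathcal D$ and $\rho$ is a hub of $C$.

A defective configuration may have no hub, but on average it has at least one.

\begin{lemma}[Hubs]\label{lem:hub}
We have $|\mathcal D|\le|\mathcal H|$.
\end{lemma}
\begin{proof}
Group the defective configurations by the following data: the sets $U=U(C)$ and $D=D(C)$, the sets $C(v)$ for $v\in W\setminus D$, and the sets $C(v)\cap A$ for $v\in D$. Fix a group. Each $v\in D$ is free, and the data determine the number $b_v=|C(v)\cap W|\ge1$.

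Every $u\in U$ reaches some $\varphi(u)\in D$ using only edges fixed by the data: follow a path to $D$ up to its first vertex in $D$. Fix such a map $\varphi$, with $\varphi(v)=v$ for $v\in D$.

Suppose we choose for each $v\in D$ an arbitrary $b_v$-subset of $U$ as $C(v)\cap W$. The vertices of $W\setminus U$ still reach $B_0$, and those of $U$ still reach $D$ and do not reach $B_0$. So every such choice gives a member of the group, and every member arises this way. In a uniformly random member, these subsets are therefore uniform and independent.

Take such a member, and for each $v\in D$ independently pick a uniform element $g(v)$ of $C(v)\cap W$. The $g(v)$ are independent and uniform on $U$. Hence the vertices $f(v)=\varphi(g(v))$ are independent, with common distribution $\pi_\rho=|\varphi^{-1}(\rho)|/|U|$ on $D$. Each $v\in D$ reaches $f(v)$. Thus $\rho$ is a hub whenever iterating $f$ leads from every vertex of $D$ to $\rho$. By Proposition~\ref{prop:cayley} in the appendix, this has probability $\pi_\rho$. The average number of hubs in the group is therefore at least $\sum_\rho\pi_\rho=1$.
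\end{proof}

Redirecting one edge of a hub into $Z(C)$ gives a final configuration, but the hub may be hard to recover from it. We redirect two edges, and choose their endpoints with the help of dominators.

\smallskip\noindent{\em Dominators.}
For $w\in Z(C)$, let $\Dom_C(w)$ be the set of $v\in Z(C)$ such that every path from $v$ to $B_0$ contains $w$. We use two standard facts.
\begin{itemize}
\item If $w\in\Dom_C(w')$, then $\Dom_C(w)\subseteq\Dom_C(w')$.
\item If $\Dom_C(w)$ and $\Dom_C(w')$ meet, then $w\in\Dom_C(w')$ or $w'\in\Dom_C(w)$.
\end{itemize}
The first is immediate. For the second, take a path from a common element to $B_0$, and say it meets $w$ before $w'$. A path from $w$ to $B_0$ avoiding $w'$ would give such a path from the common element, which is impossible.

Call $w\in Z(C)$ \emph{small} if $|Z(C)\setminus\Dom_C(w)|\ge z$. Call it \emph{maximal} if it is small and lies in $\Dom_C(w')$ for no small $w'\ne w$. Distinct maximal vertices have disjoint sets $\Dom_C$.

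\begin{lemma}[Redirecting two edges]\label{lem:switch}
We have $\binom z2\cdot|\mathcal H|\le|A|\cdot|W|\cdot|\mathcal F|$.
\end{lemma}
\begin{proof}
Let $(C,\rho)\in\mathcal H$, $Z=Z(C)$ and $U=U(C)$. A pair $\{y,y'\}$ of distinct vertices of $Z$ is \emph{good} if no small $w$ has $y,y'\in\Dom_C(w)$. For fixed $y\in Z$, the sets $\Dom_C(w)$ with $w$ small that contain $y$ form a chain. If the chain is nonempty, at least $z$ vertices of $Z$ lie outside its largest member, and each forms a good pair with $y$. If it is empty, all $|Z|-1\ge z-1$ other vertices do. So there are at least $\binom z2$ good pairs.

Let $a$ and $u$ be the first elements of $C(\rho)\cap A$ and $C(\rho)\cap U$ in a fixed order. Both sets are nonempty. For a good pair $\{y,y'\}$, obtain $C'$ from $C$ by setting
\[
C'(\rho)=\bigl(C(\rho)\setminus\{a,u\}\bigr)\cup\{y,y'\}.
\]
This set is allowed, since $\rho$ is free and $C(\rho)\cap Z=\emptyset$. Every vertex of $U$ reaches $\rho$ without using an edge out of $\rho$, so $C'$ is final. The only edges from $U$ to $Z$ in $C'$ are the two new ones, and the vertices of $Z$ reach $B_0$ inside $Z$. Hence
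\begin{equation}\label{eq:recover}
\Dom_{C'}(\rho)=U,\qquad C'(\rho)\cap(W\setminus U)=\{y,y'\}.
\end{equation}

We claim that $\rho$ is maximal in $C'$. It is small because $|Z|\ge z$. Suppose that $\rho\in\Dom_{C'}(w)$ for some $w\ne\rho$ that is small in $C'$. A path of $C$ from $y$ or $y'$ to $B_0$ lies in $Z$, and putting $\rho$ in front gives a path of $C'$. Every such path therefore contains $w$. So $w\in Z$ and $y,y'\in\Dom_C(w)$. Moreover, a path of $C'$ to $B_0$ that avoids $w$ cannot visit $\rho$, so it is also a path of $C$. This gives
\[
Z(C')\setminus\Dom_{C'}(w)\subseteq Z(C)\setminus\Dom_C(w).
\]
Thus $w$ is small in $C$, which contradicts the goodness of $\{y,y'\}$.

We now count the triples $(C,\rho,\{y,y'\})$ that lead to a given final $C'$. By~\eqref{eq:recover}, $C'$ and $\rho$ determine $U$ and $\{y,y'\}$. The pair $(a,u)\in A\times U$ then determines $C$. So the number of triples is at most
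\[
\sum_{\rho\text{ maximal in }C'}|A|\cdot|\Dom_{C'}(\rho)|\le|A|\cdot|W|.
\]
There are at least $\binom z2|\mathcal H|$ triples in total, which proves the lemma.
\end{proof}

\subsection{Slow iterations}

We return to the random MDP. When $I\ge i$, the \emph{history} before iteration $i$ is
\[
H_i=(V^1,Z^1,\dots,V^{i-1},Z^{i-1},V^i).
\]
It determines which earlier iterations were $L$-slow. The event $H_i=h$ is understood to include $I\ge i$.

\begin{lemma}[Main lemma for slow iterations]\label{lem:main}
For all $L>1$, $i\ge2$ and every history $h$,
\[
\Prb(H_i=h\text{ and iteration $i$ is $L$-slow})\le L^2\cdot\Prb(H_i=h\text{ and }I=i).
\]
\end{lemma}
\begin{proof}
The history determines
\[
W=V^i,\qquad A=V^{i-1}\setminus V^i,\qquad B_0=B\cap W,\qquad z=\max\{2,\lceil n_{i-1}/L\rceil\}.
\]
Divide the graphs with $H_i=h$ into classes according to the sets $E(v)$ for $v\notin W$ and the sets $E(v)\setminus V^{i-1}$ for $v\in W$. All graphs are equally likely, so it suffices to compare numbers of graphs within one class. Fix a class and a member $G$ of it.

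We define the allowed sets of $v\in W$ as follows. If $v$ is pinned, it is inner, and only the singleton of its prescribed successor is allowed. This successor lies in $W$ by~\eqref{eq:sub}. If $v$ is unpinned and probabilistic, it is inner, and all $d_v$-subsets of $W$ are allowed. Otherwise $v$ is free, with size $d_v-|E(v)\setminus V^{i-1}|$.

\smallskip\noindent\emph{Slow members are defective.}
By~\eqref{eq:sub}, setting $C(v)=E(v)\cap V^{i-1}$ maps the class injectively into the configurations, and $Z(C)=Z^i$. Suppose iteration $i$ is $L$-slow. Then $z\le|Z(C)|<|W|$. As $W\subseteq Z^{i-1}$, each vertex of $U(C)$ has a path to $B$ in $G^{i-1}$. This path cannot stay in $W$, and it first leaves $W$ from a vertex of $D(C)$. So $C$ is defective, and the class has at most $|\mathcal D|$ such members.

\smallskip\noindent\emph{Final configurations give members that stop.}
Let $C'$ be final. Obtain $G'$ from $G$ by replacing $E(v)\cap V^{i-1}$ with $C'(v)$ for each $v\in W$. This graph is compatible with the profile. We show by induction that every iteration $l<i$ produces the same sets on $G'$ as on $G$. Assume that it starts with the same set $V^l$, and recall that $W\subseteq V^{l+1}\subseteq Z^l$.

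The vertices of $U^l$ have unchanged successors, so they still cannot reach $B$ within $V^l$. From a vertex of $Z^l$, follow a path of $G^l$ towards $B$ until it meets $B$ or $W$. This part of the path is present in $G'$. If it ends in $W$, it can be continued to $B$ inside $W$, since $C'$ is final. Hence $Z^l$ and $U^l$ are unchanged.

The vertices of $V^l\setminus V^{l+1}$ have unchanged successors, so they can be added to the attractor in the same order as before. Property~\eqref{eq:sub} holds for $V^{l+1}$ in $G'$: outside $W$ it is inherited from $G$, and inside $W$ it follows from the choice of allowed sets. So no vertex of $V^{l+1}$ enters the attractor, and $V^{l+1}$ is unchanged.

Thus $G'$ belongs to the class, and the algorithm stops on it in iteration $i$. Different final configurations give different graphs, so at least $|\mathcal F|$ members have $I=i$.

\smallskip
Finally, $|A||W|\le n_{i-1}^2/4$ and $\binom z2\ge z^2/4$. Lemmas~\ref{lem:hub} and~\ref{lem:switch} give $|\mathcal D|\le(n_{i-1}/z)^2|\mathcal F|\le L^2|\mathcal F|$.
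\end{proof}

\begin{lemma}[Number of slow iterations]\label{lem:tail}
Let $N_L$ be the number of $L$-slow iterations. For every integer $j\ge0$,
\[
\Prb(N_L\ge j)\le\left(\frac{L^2}{1+L^2}\right)^j.
\]
In particular, $\Exp[N_L]\le L^2$.
\end{lemma}
\begin{proof}
Sum Lemma~\ref{lem:main} over all $i\ge2$ and all histories with exactly $j$ slow iterations. The events on the left partition $\{N_L\ge j+1\}$. Those on the right are disjoint and contained in $\{N_L=j\}$. Hence
\[
\Prb(N_L\ge j+1)\le L^2\bigl(\Prb(N_L\ge j)-\Prb(N_L\ge j+1)\bigr).
\]
The tail bound follows by induction, and summing it over $j\ge1$ bounds the expectation.
\end{proof}

\subsection{Expected Number of Iterations and Running Time}

It remains to account for the iterations that are not slow, and for the edges that survive in each $G^i$.

\begin{lemma}\label{lem:det}
In every run, $I\le N_L+2\log_L n+4$ for all $L>1$, and
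\[
S:=\sum_{i=1}^I\sqrt{n_i}\le2(N_4+3)\sqrt n.
\]
\end{lemma}
\begin{proof}
Consider the indices $2\le i<I$. At most two have $n_{i+1}\le1$, and $N_L$ are slow. Since $n_{i+1}\le|Z^i|$, every other index satisfies $2\le n_{i+1}<n_{i-1}/L$. This can hold for at most $\log_L n$ indices of each parity, which gives the first bound.

For $L=4$, we get $\sqrt{n_{i+1}}\le\frac12\sqrt{n_{i-1}}$ unless $i$ is slow or $n_{i+1}=1$. Summing, and adding the first two terms of $S$, yields $S\le2\sqrt n+S/2+N_4\sqrt n+1$. This implies the second bound.
\end{proof}

\begin{theorem}\label{thm:main}
For every profile, the expected running time of the classical algorithm is $O(m)$, and
\[
\Exp[I]\le(4+o(1))\frac{\log n}{\log\log n}.
\]
Moreover, $\Prb(I\ge2\log_L n+4+j)\le(L^2/(1+L^2))^j$ for every $L>1$ and every integer $j\ge0$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:tail} and~\ref{lem:det} give the tail bound, and also $\Exp[I]\le L^2+2\log_L n+4$. For large $n$, take $L=\sqrt{\log n}/\log\log n$ to obtain the bound on $\Exp[I]$.

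For the running time, let $r_v$ be the number of edges into $v$ from unpinned vertices, and let $Q=\sum_v r_v^2$. Each $r_v$ is a sum of independent indicators and has mean at most $m/n$. Hence
\[
\Exp[Q]\le n\left(\frac mn+\frac{m^2}{n^2}\right)\le\frac{2m^2}{n}.
\]
Pinned vertices contribute at most $n_i$ edges to $G^i$. By the Cauchy--Schwarz inequality,
\[
m_i\le n_i+\sum_{v\in V^i}r_v\le n_i+\sqrt{n_iQ}.
\]
Therefore $\sum_i(n_i+m_i)\le(2\sqrt n+\sqrt Q)\,S$. Lemma~\ref{lem:tail} gives $\Exp[N_4^2]=O(1)$, so $\Exp[S^2]=O(n)$ by Lemma~\ref{lem:det}. Applying Cauchy--Schwarz again,
\[
\Exp\Bigl[\sum_i(n_i+m_i)\Bigr]\le\bigl(2\sqrt n+\sqrt{\Exp[Q]}\bigr)\sqrt{\Exp[S^2]}=O(n+m)=O(m).\qedhere
\]
\end{proof}

\section{Lower Bound on the Number of Iterations}

In this section we show that the order $\log n/\log\log n$ cannot be reduced. The graph will contain a sequence of cycles, each leading through a B\"uchi vertex to the previous one, while no B\"uchi vertex lies on a cycle. The algorithm must then remove these cycles one at a time. Throughout, $n$ is large, and ``with high probability'' means with probability $1-o(1)$.

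\smallskip\noindent{\em Family of graphs.}
Put
\[
\ell=\lceil\log n\rceil,\qquad R=\ell^{20},\qquad J=\left\lfloor\frac{\log n}{200\log\ell}\right\rfloor,\qquad q_j=R^{J+1-j}\quad(1\le j\le J+1).
\]
Then $J\le\ell$ and $q_1\le n^{1/10}$. For $1\le j\le J$, choose pairwise disjoint vertex sets $K_j$ and $B_j$ with $|K_j|=\ell q_j$ and $|B_j|=\ell q_{j+1}$. Their vertices are \emph{special}, of \emph{level} $j$. There are at most $4\ell q_1\le n^{1/7}$ special vertices. Let $B=\bigcup_jB_j$ and $V_P=\emptyset$.

Each non-special vertex chooses one uniform successor. A special vertex $v$ of level $j$ takes each vertex as a successor with probability $p_v=q_j^{-2}$. All choices are independent. We will fix the out-degrees at the end by conditioning.

\smallskip\noindent{\em Notation.}
For special $v$, let $T_v$ consist of $v$ and the non-special vertices whose unique path first meets the special vertices at $v$. These sets are disjoint and depend only on the edges out of non-special vertices. Put $w_v=|T_v|$ and $x_v=p_vw_v$. A vertex of $\bigcup_jK_j$ is \emph{heavy} if $x_v>\ell^{-6}$. All other special vertices, including those of $B$, are \emph{light}.

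\begin{lemma}[Tree sizes]\label{lem:weights}
With high probability the following hold.
\begin{enumerate}
\item[(a)] For each $j$ there are $u_j\in K_j$ and $b_j\in B_j$ with $w_{u_j}\ge\ell q_j^2$ and $w_{b_j}\ge\ell q_{j+1}^2$.
\item[(b)] $\sum_j\sum_{v\in K_j}x_v\le\ell^7$ and $\xi:=\sum_{v\in B}x_v\le\ell^{-33}$.
\item[(c)] $\sum_{v\text{ light}}x_v\le1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:borel} in the appendix, we may treat the $w_v$ as independent Borel variables and use the estimates~\eqref{eq:borel}. Consider one of the $2J\le2\ell$ sets $K_j,B_j$, and write its size as $\ell q$.

The probability that it has no vertex with $w_v\ge\ell q^2$ is at most $(1-c/(\sqrt\ell\,q))^{\ell q}\le e^{-c\sqrt\ell}$, for a constant $c>0$. A union bound gives (a).

The probability that the sum of its $w_v$ exceeds $\ell^6q^2$ is $O(\ell^{-2})$. So with high probability each $K_j$ contributes at most $\ell^6$ to $\sum_v x_v$, and each $B_j$ at most $\ell^6R^{-2}=\ell^{-34}$. This gives (b).

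The light vertices of $K_j$ contribute in expectation at most
\[
\ell q_j\cdot q_j^{-2}\cdot\Exp\bigl[\min\{w_v,\ell^{-6}q_j^2\}\bigr]=O(\ell^{-2}).
\]
Summing over $j$, and using Markov's inequality and (b), gives (c).
\end{proof}

Fix the edges out of the non-special vertices so that (a)--(c) hold. Define a graph $\Gamma$ on the special vertices, with an edge $u\to v$ when $E(u)$ meets $T_v$. The edges of $\Gamma$ are independent, and
\begin{equation}\label{eq:gamma}
1-e^{-p_uw_v}\le\Prb(u\to v)\le p_uw_v.
\end{equation}

\begin{lemma}[Main lemma for the lower bound]\label{lem:chain}
With high probability, $\Gamma$ contains the edges $u_j\to u_j$ and $b_j\to u_j$ for $j\le J$ and $u_{j+1}\to b_j$ for $j<J$, and no cycle of $\Gamma$ meets $B$.
\end{lemma}
\begin{proof}
By (a) and~\eqref{eq:gamma}, each of the at most $3\ell$ listed edges is missing with probability at most $e^{-\ell}$.

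For the last assertion it suffices to consider simple cycles. A given simple cycle is present with probability at most the product of the $x_v$ along it. By (c), the expected number of simple cycles that meet $B$ and have only light vertices is at most $\xi\sum_{h\ge0}2^{-h}=2\xi=o(1)$.

A \emph{link} is a path $u\to v_1\to\dots\to v_h\to v$, with $h\ge0$, whose ends are heavy (possibly equal) and whose interior vertices are distinct and light. It is present with probability at most $p_uw_v\prod_tx_{v_t}$. So the expected number of links from $u$ to $v$ is at most $2p_uw_v$. The expected number of those that meet $B$ is at most
\[
p_uw_v\sum_{h\ge1}h\,\xi\,2^{-(h-1)}=4\xi p_uw_v.
\]
By (b) there are at most $\ell^{13}$ heavy vertices, so the sum of $x_v$ over all ordered pairs $(u,v)$ of heavy vertices is at most $\ell^{20}$.

If $u$ has a lower level than $v$, then $p_uw_v\le R^{-2}x_v$. The expected number of links that increase the level is thus at most $2\ell^{-20}$. If the levels are equal, then $p_uw_v=x_v$. The expected number of links that preserve the level and meet $B$ is thus at most $4\ell^{-13}$. With high probability neither kind of link exists.

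A simple cycle with a heavy vertex is a concatenation of links. If none of them increases the level, all of them preserve it, and so the cycle avoids $B$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ there is a profile, without pinned or probabilistic vertices, for which $I\ge\log n/(201\log\log n)$ with probability $1-o(1)$. Hence the maximum of $\Exp[I]$ over all profiles on $n$ vertices is $\Theta(\log n/\log\log n)$.
\end{theorem}
\begin{proof}
Since $p_v\ge n^{-1/5}$, with high probability every special vertex has a successor. Assume this and the conclusions of Lemmas~\ref{lem:weights} and~\ref{lem:chain}.

A cycle of $G$ through $B$ would give a cycle of $\Gamma$ through $B$, so there is none. In $G^I$ every vertex has a successor and reaches $B$. If $V^I$ were nonempty, this would produce such a cycle. So $V^I=\emptyset$.

Since $V_P=\emptyset$, a vertex of $V^i$ with a successor in $V^{i+1}$ lies in $Z^i$ and is not attracted. By induction, every $V^i$ is closed under predecessors. Also, a cycle contained in $Z^i$ survives in $V^{i+1}$, because none of its vertices can be the first to be attracted.

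We claim that for $j\le J$ iteration $j$ takes place and $u_j\in V^j$. This is clear for $j=1$. Suppose it holds for some $j<J$. Then $j<I$, since $V^j\ne\emptyset$. In $G$ there is a cycle through $u_{j+1}$, and a path from $u_{j+1}$ through $b_j$ to $u_j$. Both lie in $V^j$, by closure under predecessors. As $b_j\in B$, the cycle lies in $Z^j$, and hence $u_{j+1}\in V^{j+1}$.

Thus $V^J\ne\emptyset$, and $I\ge J+1\ge\log n/(201\log\log n)$ with high probability. Conditioned on any positive values of the out-degrees, the graph has the distribution given by a profile. By averaging, the same conclusion holds for at least one of these profiles. The matching upper bound is Theorem~\ref{thm:main}.
\end{proof}

\section{Average Case Analysis for MDPs with Out-degree at Least Two}\label{sec:two}

The lower bound relies on vertices of out-degree one. In this section we assume $2\le d_v\le\Delta\le n$ for all $v$, where $\Delta$ may depend on $n$. We bound the size of $Z^1$, and then the probability that it contains a cycle.

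\smallskip\noindent{\em The exploration.}
Keep a list $v_1,v_2,\dots$ that initially consists of $B$. In step $t$, stop if the list has fewer than $t$ entries. Otherwise reveal which unlisted vertices have an edge to $v_t$, and append them in a fixed order. Call these edges \emph{discovery edges}. The final list is $Z^1$.

\begin{lemma}[Size of the reverse reachable set]\label{lem:size}
For $1\le s\le5n/6$ we have $\Prb(|Z^1|=s)\le e^{-s/144}$. Moreover, $\Prb(5n/6<|Z^1|<n)=O(n^{-2})$.
\end{lemma}
\begin{proof}
Given the past, the unlisted vertices are appended independently in step $t$, each $v$ with probability $d_v/(n-t+1)$. So the list can be generated from independent discovery times $\tau_v$, where $\tau_v=0$ for $v\in B$ and otherwise
\[
\Prb(\tau_v>t)=\binom{n-t}{d_v}\Big/\binom n{d_v}\le(1-t/n)^2.
\]
If $|Z^1|=s$, exactly $s$ vertices have $\tau_v\le s$. Put $y=1-s/n\ge1/6$. The number of vertices with $\tau_v\le s$ stochastically dominates a binomial variable with parameters $n$ and $1-y^2$, whose mean is $s(1+y)$. The Chernoff bound gives
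\[
\Prb(|Z^1|=s)\le\exp\left(-\frac{sy^2}{2(1+y)}\right)\le e^{-s/144}.
\]

For the second assertion, no edge leaves $U^1$. So if $U^1$ is nonempty, its size $r$ is at least two. A union bound over the possible sets gives the upper bound
\[
\sum_{2\le r<n/6}\binom nr\left(\frac rn\right)^{2r}
\le\sum_{2\le r<n/6}\left(\frac{er}n\right)^r
\le\frac{e^2}{n^2}\sum_{r\ge2}r^2\,2^{-(r-2)}=O(n^{-2}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cycle}
Given $|Z^1|=s$, the probability that $Z^1$ contains a cycle is at most $\Delta s^2/n$.
\end{lemma}
\begin{proof}
Condition on the whole exploration. A vertex of $B$ still has a uniform successor set. If $v$ was appended in step $t$, its other $d_v-1$ successors form a uniform subset of $V\setminus\{v_1,\dots,v_t\}$. Since $(s-t)/(n-t)\le s/n$, each vertex of $Z^1$ has in expectation at most $\Delta s/n$ non-discovery edges into $Z^1$. Discovery edges point backwards in the list, so every cycle needs a non-discovery edge.
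\end{proof}

\begin{theorem}\label{thm:two}
For every profile with $2\le d_v\le\Delta\le n$ for all $v$, we have $\Prb(I\ge3)=O(\Delta/n)$ and
\[
\Exp[I]\le2+O(\Delta/n).
\]
In particular, $\Exp[I]=O(1)$ for all such profiles, and $\Exp[I]\le2+O(1/n)$ for constant $\Delta$.
\end{theorem}
\begin{proof}
If $I\ge3$, then $Z^1\ne V$ and $V^2\ne\emptyset$. By~\eqref{eq:sub}, the set $V^2\subseteq Z^1$ then contains a cycle. Also $I-2\le n_2\le|Z^1|$. Lemmas~\ref{lem:size} and~\ref{lem:cycle} give
\[
\Exp[\max\{I-2,0\}]\le\sum_{s\ge1}s\cdot e^{-s/144}\cdot\frac{\Delta s^2}n+n\cdot O(n^{-2})=O(\Delta/n).
\]
Both assertions follow.
\end{proof}

\section{Average Case Analysis in the Erd\H{o}s--R\'enyi Model}

In this section the partition and the set $B$ are fixed, and each of the $n^2$ ordered pairs is an edge independently with probability $p$. A vertex left without a successor receives a self-loop, so that the result is an MDP.

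\begin{theorem}\label{thm:er}
In this model, for every $p\in[0,1]$, the classical algorithm has expected running time $O(n+pn^2)$, and $\Exp[I]=O(\log n/\log\log n)$. If $p\ge(\log n+2\log\log n)/n$, then $\Exp[I]=O(1)$.
\end{theorem}
\begin{proof}
Condition on the sampled out-degrees. The successor sets are then independent and uniform, and the vertices of sampled out-degree zero are pinned to themselves. So the conditional distribution is that of a profile. Theorem~\ref{thm:main} and $\Exp[m]\le n+pn^2$ give the first two bounds.

Let $p\ge p_0=(\log n+2\log\log n)/n$. The probability that some sampled out-degree is below two decreases with $p$, so it is at most
\[
n(1+np_0)\,e^{-(n-1)p_0}=O(1/\log n).
\]
By Theorem~\ref{thm:main}, this event contributes $o(1)$ to $\Exp[I]$. By Theorem~\ref{thm:two}, its complement contributes $O(1)$.
\end{proof}

\begin{remark}[Models without random self-loops]
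Theorems~\ref{thm:main}, \ref{thm:two} and~\ref{thm:er} also hold if the random successors of $v$ are drawn from $V\setminus\{v\}$. In Lemma~\ref{lem:hub}, $g(v)$ becomes uniform on $U\setminus\{v\}$. This only increases the probability of each value $f(v)\ne v$, and a tree uses no other values. Lemma~\ref{lem:switch} creates no self-loop. In the remaining edge probabilities, the $n$ candidate successors become $n-1$, which does not affect the asymptotic bounds.
\end{remark}

\begin{remark}[Remaining cases]
The profiles of Theorem~\ref{thm:lower} have both vertices of out-degree one and unbounded out-degrees. We do not determine whether $\Exp[I]=O(1)$ for unpinned profiles with bounded out-degrees that include one, or in the Erd\H{o}s--R\'enyi model for all $p$. For these cases we have proved linear expected time and $O(\log n/\log\log n)$ expected iterations.
\end{remark}

\appendix
\section{Technical Appendix}

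Both propositions are classical (see~\cite{Moon70,Kol86} for background). We derive the forms that we need.

\begin{proposition}[Weighted Cayley formula]\label{prop:cayley}
Let $\pi$ be a distribution on a finite set $D$, let $\rho\in D$, and let $f(v)$, $v\in D$, be independent with distribution $\pi$. The probability that iterating $f$ leads from every vertex of $D$ to $\rho$ (in zero or more steps) is $\pi_\rho$.
\end{proposition}
\begin{proof}
This is trivial for $|D|=1$. Otherwise, the event says that the edges $(v,f(v))$, $v\ne\rho$, form a tree $T$ directed towards $\rho$. In it, $\rho$ has $\deg_T(\rho)$ incoming edges and every other $v$ has $\deg_T(v)-1$. By Cayley's formula for the degree generating function of labelled trees, the probability is
\[
\pi_\rho\sum_T\prod_{v\in D}\pi_v^{\deg_T(v)-1}=\pi_\rho\Bigl(\sum_{v\in D}\pi_v\Bigr)^{|D|-2}=\pi_\rho.\qedhere
\]
\end{proof}

A \emph{Borel variable} $w$ has the distribution $\Prb(w=s)=s^{s-1}e^{-s}/s!$ on the integers $s\ge1$. By Stirling's formula this probability is $\Theta(s^{-3/2})$. So for $x\ge1$ and independent copies $w_1,\dots,w_k$,
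\begin{equation}\label{eq:borel}
\begin{gathered}
\Prb(w\ge x)=\Theta(x^{-1/2}),\qquad \Exp[\min\{w,x\}]=O(\sqrt x),\\
\Prb(w_1+\dots+w_k>x)=O(k/\sqrt x).
\end{gathered}
\end{equation}
The last estimate is Markov's inequality applied to $\sum_i\min\{w_i,x\}$.

\begin{proposition}[Trees of a random mapping]\label{prop:borel}
Fix $k\le n^{1/7}$ roots among $n$ vertices, and let every other vertex independently choose one uniform successor. Consider the sizes of the $k$ trees attached to the roots. Any property that has probability $1-o(1)$ for $k$ independent Borel variables has probability $1-o(1)$ for these sizes.
\end{proposition}
\begin{proof}
Let $s_1,\dots,s_k\ge1$ have sum $\sigma\le n^{1/3}$. To obtain these sizes, we choose the non-root vertices of each tree, then the trees, and then a mapping of the other $n-\sigma$ vertices into themselves. The probability is therefore
\[
\frac{(n-k)!}{(n-\sigma)!}\cdot\frac{(n-\sigma)^{n-\sigma}}{n^{n-k}}\cdot\prod_{i=1}^k\frac{s_i^{s_i-2}}{(s_i-1)!}.
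\]
Its ratio to the corresponding probability for independent Borel variables is
\[
e^\sigma\left(1-\frac\sigma n\right)^{n-\sigma}\prod_{t=k}^{\sigma-1}\left(1-\frac tn\right)=\exp\bigl(O(\sigma^2/n)\bigr)=1+o(1),
\]
uniformly in $s_1,\dots,s_k$. By~\eqref{eq:borel}, the Borel variables have sum at most $n^{1/3}$ with probability $1-O(n^{1/7-1/6})=1-o(1)$. The proposition follows.
\end{proof}

\end{document}
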